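# A short convergence proof for the two-step modulus-based method for vertical nonlinear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, a short proof is given of the convergence theorem of Guo, Lu and Zheng for the two-step modulus-based matrix splitting method for vertical nonlinear complementarity problems. The theorem concerns any number of system matrices, componentwise nondecreasing nonlinear terms of bounded slope, and splittings satisfying nested comparison inequalities and a weighted diagonal dominance condition. The auxiliary variables are eliminated exactly, after which one estimate shows that each half-step is a contraction. The proof needs only a weaker lower bound on the parameter matrix, and it establishes the unique solvability that was previously assumed. The published hypotheses require two index corrections and a weight common to both half-steps. The original proof already relies on all three, and examples show that the statement is false without any one of them.

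**Keywords:** vertical nonlinear complementarity problem; two-step method; modulus-based method; contraction

**Mathematics Subject Classification:** 65F10, 90C33

## 1. Introduction

Let $s\ge2$. Given matrices $M_1,\dots,M_s\in\mathbb R^{n\times n}$ and mappings $u_1,\dots,u_s:\mathbb R^n_+\to\mathbb R^n$, the vertical nonlinear complementarity problem (VNCP) asks for $z\ge0$ with

$$\min\{z,r_1(z),\dots,r_s(z)\}=0,\qquad r_i(z)=M_iz+u_i(z). \tag{1.1}$$

Throughout, minima, maxima, absolute values and inequalities are understood entrywise.

Constant mappings $u_i$ give the vertical linear complementarity problem (VLCP) [2], whose version with a single matrix is the linear complementarity problem (LCP). Problems of this type occur in input-output economics [4] and in lubrication [12].

Bai [1] introduced the modulus-based matrix splitting (MMS) method for the LCP, and Zhang [19] gave a two-step version. Mezzadri [11] extended the modulus approach to the VLCP; further convergence results and other formulations appear in [7, 8, 18]. The MMS method for the VNCP is due to Xie, Yang and Xu [17], and different iterations for a vertical problem with two functions are studied in [5, 15]. Guo, Lu and Zheng [6] constructed the two-step MMS (TMMS) method for (1.1). Their main result, [6, Theorem 3.1], gives convergence conditions for arbitrary $s$. Its proof, the only one we know, bounds the errors of $s-1$ auxiliary vectors recursively. It then splits the bound into three families of matrices, sums each family, applies two external matrix estimates, and treats two ranges of the parameter matrix separately.

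Our aim is a simpler proof. The auxiliary vectors merely compute $\min_i r_i(z)$, so the right-hand side of the iteration is the maximum of $s$ elementary mappings. A Lipschitz bound shared by these mappings passes to their maximum, and no error of an auxiliary vector has to be estimated. We obtain the theorem of [6] for every $s$ and both parameter ranges. Its hypotheses have to be taken in the form that its proof uses, since the literal printed statement is false (Remark 3.1).

Several ingredients have precedents. Mezzadri [10] rewrote MMS iterations for the LCP in projected form, and our fixed-point equation is a scaled form of Robinson's normal map equation [13]. Passing a contraction estimate through a maximum is standard in dynamic programming [3], and differences of minima are used for vertical problems in [16]. The largest-component argument below is the one behind the bounds of Varah [14] and Hu [9]. Apart from elementary facts, the proof uses only Banach's fixed-point theorem.

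Section 2 recalls the method, Section 3 contains the proof, Section 4 shows that the corrections are necessary, and Section 5 concludes.

## 2. The method

For a square matrix $A$, write $A=D_A-B_A$, where $D_A$ is the diagonal part, and let $\langle A\rangle=|D_A|-|B_A|$. A nonsingular $M$-matrix has nonpositive off-diagonal entries and a nonnegative inverse; its diagonal entries are then positive. We call $A$ an $H_+$-matrix if its diagonal entries are positive and $\langle A\rangle$ is a nonsingular $M$-matrix. We call $A=F-G$ an $H$-splitting if $\langle F\rangle-|G|$ is a nonsingular $M$-matrix. Put $x^+=\max\{x,0\}$ and $e=(1,\dots,1)^T$.

For a list $Y_1,\dots,Y_s$ of matrices or vectors, define the averages

$$\bar Y_s=Y_s,\qquad \bar Y_j=\tfrac12(Y_j+\bar Y_{j+1})\quad(1\le j<s),\qquad \bar Y=\bar Y_1.$$

Thus $2^{s-j}\bar Y_j=\sum_{i=j}^{s-1}2^{s-i-1}Y_i+Y_s$, and the quantity $\varphi(\mathcal Y)$ of [6] is $2^{s-1}\bar Y$.

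Fix a positive diagonal matrix $\Omega$ and a number $\sigma>0$. To each $x\in\mathbb R^n$ we associate

$$z=z(x)=\frac{x+|x|}{\sigma}.$$

After division by $2^{s-1}$, the iterations read as follows.

**Method 2.1.** [17] (**MMS**) *Choose splittings $M_i=F_i-G_i$ and iterate $x^{(k+1)}=T(x^{(k)})$, where*

$$(\Omega+\bar F)\,T(x)=\bar Gx+(\Omega-\bar M)|x|+\Omega\sum_{j=2}^s2^{2-j}|x_j|-\sigma\bar u(z), \tag{2.1}$$

*and the auxiliary vectors are given by $x_{s+1}=0$ and*

$$x_j=\frac\sigma2\,\Omega^{-1}\big(r_{j-1}(z)-r_j(z)\big)+x_{j+1}^+,\qquad j=s,\dots,2. \tag{2.2}$$

**Method 2.2.** [6] (**TMMS**) *For $t=1,2$, choose splittings $M_i=F_i^{(t)}-G_i^{(t)}$, and let $T_t$ be the corresponding mapping (2.1). Iterate*

$$x^{(k+\frac12)}=T_1(x^{(k)}),\qquad x^{(k+1)}=T_2(x^{(k+\frac12)}).$$

In both methods the approximate solutions are $z^{(k)}=z(x^{(k)})$. One argument in [6, Eq. (2.3)] is misprinted as $z^{(k)}$ instead of $z^{(k+1/2)}$. The analysis there treats both half-steps as MMS steps, as we do.

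## 3. Convergence analysis

Assume that the $p$th component of each $u_i(z)$ depends only on $z_p$, and that there are nonnegative diagonal matrices $U_i$ with

$$0\le u_i(z)-u_i(z')\le U_i(z-z')\qquad\text{for } z\ge z'\ge0. \tag{3.1}$$

This follows from the derivative bounds assumed in [6]. Put

$$U=\max_iU_i,\qquad r(z)=\min_i r_i(z).$$

**Lemma 3.1.** *The right-hand side of (2.1) equals*

$$h(x)=\bar Fx+\Omega|x|-\sigma r(z). \tag{3.2}$$

*Proof.* Omit the argument $z$, and let $m_j=\min\{r_j,\dots,r_s\}$. Since $(r_j-m_{j+1})^+=r_j-m_j$, downward induction in (2.2) gives $2\Omega x_j=\sigma(r_{j-1}-m_j)$ for $2\le j\le s$. From $\min\{a,b\}=\frac12(a+b-|a-b|)$ we obtain

$$m_{j-1}=\tfrac12(r_{j-1}+m_j)-\sigma^{-1}\Omega|x_j|.$$

Successive substitution yields $\Omega\sum_{j=2}^s2^{2-j}|x_j|=\sigma(\bar r-m_1)$. Insert this in (2.1), and use $\sigma\bar r=\bar M(x+|x|)+\sigma\bar u$ and $\bar M+\bar G=\bar F$. □

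**Lemma 3.2.** *Let $M_i=F_i-G_i$, where every $F_i$ has positive diagonal entries and*

$$\langle F_j\rangle\ge\langle\bar F_{j+1}\rangle,\qquad |G_j|\le|\bar G_{j+1}|\qquad(1\le j<s). \tag{3.3}$$

*Put $K=\langle F_s\rangle-|G_s|$. Then, for both $Z=\bar F$ and $Z=\bar M$,*

$$|\bar F-Z|+|Z-M_i|\le\langle\bar F\rangle-K\qquad(1\le i\le s). \tag{3.4}$$

*Proof.* Any list satisfies $Y_i-\bar Y=(\bar Y_i-\bar Y_1)-(\bar Y_{i+1}-\bar Y_i)$, with the last bracket omitted if $i=s$. Hence

$$|Y_i-\bar Y|\le\sum_{j=1}^{s-1}|\bar Y_{j+1}-\bar Y_j|.$$

By (3.3), each entry of $\bar G_j$ lies between $0$ and the corresponding entry of $\bar G_{j+1}$. The same holds for the off-diagonal entries of $\bar F_j$ and $\bar F_{j+1}$, while $D_{\bar F_j}\ge D_{\bar F_{j+1}}\ge0$. So the sum telescopes for both lists:

$$|F_i-\bar F|\le\langle\bar F\rangle-\langle F_s\rangle,\qquad |G_i-\bar G|\le|G_s|-|\bar G|.$$

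For either choice of $Z$, the left side of (3.4) is at most $|F_i-\bar F|+|G_i-\bar G|+|\bar G|$, which proves the claim. □

**Theorem 3.1.** *Let the componentwise mappings $u_i$ satisfy (3.1). For $t=1,2$, let the splittings $M_i=F_i^{(t)}-G_i^{(t)}$ satisfy the assumptions of Lemma 3.2, put $K^{(t)}=\langle F_s^{(t)}\rangle-|G_s^{(t)}|$, and let $D^{(t)}$ be the diagonal part of either $\bar F^{(t)}$ or $\bar M$. Suppose that some vector $\lambda>0$ satisfies*

$$K^{(t)}\lambda>0,\qquad \Omega\lambda>(D^{(t)}+U-K^{(t)})\lambda\qquad(t=1,2). \tag{3.5}$$

*Then (1.1) has exactly one solution $z^*$. Method 2.2 is well defined, and for every initial vector $x^{(k)}$ converges linearly and $z^{(k)}\to z^*$. The same holds for Method 2.1 with either family of splittings.*

*Proof.* Fix $t$ and drop it from the notation. Let $Z\in\{\bar F,\bar M\}$ be the chosen matrix with diagonal part $D$, and put $P=\Omega+\bar F$ and $W=\Omega-D-U$. By Lemma 3.1, $h=\max_ih_i$, where

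$$\begin{aligned}h_i(x)&=\bar Fx+\Omega|x|-\sigma r_i(z)\\&=(W+B_Z)|x|+\big[U|x|-\sigma u_i(z)\big]+(\bar F-Z)x+(Z-M_i)(x+|x|).\end{aligned}$$

The $p$th component of the square bracket depends only on the $p$th coordinate of $x$. It has slope $-U_{pp}$ on $(-\infty,0]$, and by (3.1) its difference quotients on $[0,\infty)$ lie in $[-U_{pp},U_{pp}]$. Therefore $|h_i(x)-h_i(y)|\le Q_i|x-y|$, where

$$\begin{aligned}Q_i&=|W|+|B_Z|+U+|\bar F-Z|+2|Z-M_i|\\&\le|W|+|B_Z|+U-|\bar F-Z|+2\langle\bar F\rangle-2K\\&\le|W|+D+U+\langle\bar F\rangle-2K=:Q.\end{aligned}$$

Here we used first (3.4) and then the entrywise triangle inequality $|\bar F-Z|\ge\langle\bar F\rangle-D+|B_Z|$. The matrix $Q$ is nonnegative and independent of $i$. Since $|\max_ia_i-\max_ib_i|\le\max_i|a_i-b_i|$, it follows that

$$|h(x)-h(y)|\le Q|x-y|. \tag{3.6}$$

As $\langle P\rangle=\Omega+\langle\bar F\rangle$ and $W$ is diagonal, (3.5) gives

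$$(\langle P\rangle-Q)\lambda=(2K+W-|W|)\lambda=2\min\{K\lambda,(K+W)\lambda\}>0.$$

Thus $\langle P\rangle\lambda>0$, and $Q\lambda\le q\langle P\rangle\lambda$ for some $q\in[0,1)$.

Use the norm $\|w\|=\max_p|w_p|/\lambda_p$. At an index $p$ attaining this maximum,

$$|(Pw)_p|\ge(\langle P\rangle\lambda)_p\|w\|.$$

Hence $P$ is nonsingular, and $T=P^{-1}h$ is well defined. For $w=T(x)-T(y)$, (3.6) bounds the left side by $q(\langle P\rangle\lambda)_p\|x-y\|$. Consequently $\|T(x)-T(y)\|\le q\|x-y\|$.

By (3.2), the equation $T(x)=x$ is equivalent to

$$\Omega(|x|-x)=\sigma r(z), \tag{3.7}$$

which does not involve the splittings. By Banach's theorem, the contractions $T_1$ and $T_2$ therefore have the same unique fixed point $x^*$, and the iterates of $T_1$, $T_2$ and $T_2\circ T_1$ converge linearly to it.

Finally, $|x|+x$ and $|x|-x$ are nonnegative with disjoint supports, so (3.7) shows that $z^*=z(x^*)$ solves (1.1). Conversely, if $\hat z$ solves (1.1), then $\hat x=\frac\sigma2(\hat z-\Omega^{-1}r(\hat z))$ satisfies $z(\hat x)=\hat z$ and (3.7). Hence $\hat x=x^*$ and $\hat z=z^*$. □

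The theorem of Guo, Lu and Zheng is a special case. To state it, put

$$\Theta=\sum_{j=1}^{s-1}(2^s-2^{s-j})U_j+(2^s-2)U_s. \tag{3.8}$$

**Theorem 3.2.** ([6, Theorem 3.1], corrected as in Remark 3.1) *Let $M_1,\dots,M_s$ be $H_+$-matrices, let the componentwise mappings $u_i$ satisfy (3.1), and let $\Lambda$ be a positive diagonal matrix. Define $K^{(t)}$ and $D^{(t)}$ as in Theorem 3.1. For $t=1,2$, assume that:*

*(I) $F_1^{(t)},\dots,F_{s-1}^{(t)}$ have positive diagonal entries, and $M_s=F_s^{(t)}-G_s^{(t)}$ is an $H$-splitting;*

*(II) the splittings satisfy (3.3);*

*(III) $K^{(t)}\Lambda$ is strictly diagonally dominant by rows.*

*Then Methods 2.1 and 2.2 converge to the solution of (1.1) from every initial vector if, for each $t$, either*

$$\Omega\ge D^{(t)}+\bar U+2^{1-s}\Theta \tag{3.9}$$

*or*

$$\big(D^{(t)}+\bar U+2^{-s}\Theta-K^{(t)}\big)\Lambda e<\Omega\Lambda e<\big(D^{(t)}+2^{1-s}\Theta\big)\Lambda e. \tag{3.10}$$

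*Proof.* Take $\lambda=\Lambda e$. By (I), $K^{(t)}$ has positive diagonal entries, so (III) gives $K^{(t)}\lambda>0$. Corresponding diagonal entries $f$ of $F_s^{(t)}$ and $g$ of $G_s^{(t)}$ satisfy $|f|>|g|$ and $f-g>0$, so $f>0$. Comparing coefficients gives

$$\bar U+2^{-s}\Theta=U_1+\dots+U_s\ge U. \tag{3.11}$$

Hence each of (3.9) and (3.10) implies (3.5), and Theorem 3.1 applies. □

**Remark 3.1.** The hypotheses above differ from the printed ones at three points. Each change is required by the original proof, and Section 4 shows that none can be omitted.

(a) In [6] the sum in (3.8) starts at $j=2$; call the resulting matrix $\Theta_0$. The proof of [6, Lemma 3.2] actually produces $\sum_{i=2}^s2^{s-i+1}\sum_{j=i-1}^sU_j$, which equals $\Theta$. With $\Theta_0$, the sum in (3.11) becomes $\frac12U_1+U_2+\dots+U_s$. Our proof therefore covers the printed $\Theta_0$ as well whenever $U_1\le2(U_2+\dots+U_s)$. This includes the VLCP and the case of equal bounds $U_i$.

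(b) The left side of the second line of [6, Eq. (3.8)] has $G_j$ where [6, Eq. (3.17)] needs $G_{j-1}$, in parallel with the condition on the $F_j$. The corrected conditions are (3.3). Nothing changes for $s=2$, but for $s\ge3$ the printed conditions leave $G_1$ unrestricted.

(c) The wording in [6] could allow $\Lambda$ to depend on $t$. The final norm estimate there uses one $\Lambda$ for both half-steps.

**Remark 3.2.** The matrix $2^{1-s}\varphi(\mathcal D_{\mathcal M}^{(t)})$ of [6] is evaluated as $D_{\bar F^{(t)}}$ in [6, Eq. (3.15)], although the notation suggests $D_{\bar M}$. The two choices of $D^{(t)}$ cover both readings. The result on accelerated overrelaxation splittings, [6, Theorem 3.2], retains all assumptions of the main theorem, so it is covered with the same corrections.

## 4. Examples

The following examples correspond to items (a)–(c) of Remark 3.1. Each satisfies the hypotheses of Theorem 3.2 with just that item taken as printed. We set $\sigma=2$, so that $z=x^+$, and compute the iteration from (3.2).

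**Example 4.1.** Let $n=1$, $s=2$, $M_i=F_i^{(t)}=1$, $G_i^{(t)}=0$, and

$$u_1(z)=4z-5,\qquad u_2(z)=3,\qquad\Omega=4.$$

Then $U_1=4$, $U_2=0$ and $\Theta_0=0$. With $\Theta_0$ in place of $\Theta$, condition (3.9) reads $4\ge3$. We have $r(z)=\min\{5z-5,z+3\}$, so the unique solution is $z^*=1$. However,

$$T_1(x)=T_2(x)=2-x\qquad(0\le x\le2).$$

From $x^{(0)}=0$ the half-steps alternate between $2$ and $0$, and neither value gives a solution.

The second inequality of (3.5) becomes an equality here, so its strictness is also necessary in Theorem 3.1.

**Example 4.2.** Let $n=1$, $s=3$, $\Omega=4$, and use for both half-steps

$$F_1=F_2=F_3=1,\qquad G_1=-4,\qquad G_2=G_3=0.$$

Take $u_1=-5$ and $u_2=u_3=3$, so that all $U_i$ vanish. The printed conditions on the $G_j$ involve only $G_2$ and $G_3$, and they hold. So does (3.9), since $\bar F=1$ and $\bar M=3$. But $r$, $\bar F$ and $\Omega$ are those of Example 4.1, so the same cycle occurs.

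**Example 4.3.** Let $n=s=2$, $M_i=\Omega=I$, $u_i=0$, and

$$N=\begin{pmatrix}0&4\\0&0\end{pmatrix},\qquad G_i^{(1)}=N,\qquad G_i^{(2)}=N^T,\qquad F_i^{(t)}=I+G_i^{(t)}.$$

Conditions (I), (II) and (3.9) hold. The matrices $K^{(1)}=I-2N$ and $K^{(2)}=I-2N^T$ satisfy (III) with the separate weights $\operatorname{diag}(9,1)$ and $\operatorname{diag}(1,9)$. Since $N^2=0$, we get $T_1(x)=\frac12Nx$ and $T_2(x)=\frac12N^Tx$. Thus $T_2\circ T_1=\operatorname{diag}(0,4)$, and Method 2.2 diverges from $x^{(0)}=(0,1)^T$.

## 5. Conclusions

The convergence theorem for the TMMS method, with the corrections in Remark 3.1, follows from an exact formula for the iteration, a telescoping inequality and one contraction estimate. Under the same assumptions on the splittings and the nonlinear terms, the two parameter ranges merge into the single lower bound in (3.5). That bound involves $\max_iU_i$ instead of $\sum_iU_i$, the upper bound in (3.10) is unnecessary, and unique solvability becomes a conclusion.

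## References

1. Z. Bai, Modulus-based matrix splitting iteration methods for linear complementarity problems, *Numer. Linear Algebra Appl.*, **17** (2010), 917–933.
2. R. Cottle, G. Dantzig, A generalization of the linear complementarity problem, *J. Comb. Theory*, **8** (1970), 79–90.
3. E. Denardo, Contraction mappings in the theory underlying dynamic programming, *SIAM Rev.*, **9** (1967), 165–177.
4. A. Ebiefung, M. Kostreva, The generalized Leontief input-output model and its application to the choice of the new technology, *Ann. Oper. Res.*, **44** (1993), 161–172.
5. Z. Fu, S. Wu, L. Li, New modulus-based matrix splitting method for the vertical nonlinear complementarity problem, *J. Comput. Appl. Math.*, **457** (2025), 116251.
6. W. Guo, X. Lu, H. Zheng, A two-step iteration method for solving vertical nonlinear complementarity problems, *AIMS Mathematics*, **9** (2024), 14358–14375.
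7. W. Guo, H. Zheng, X. Peng, New convergence results of the modulus-based methods for vertical linear complementarity problems, *Appl. Math. Lett.*, **135** (2023), 108444.
8. J. He, S. Vong, A new kind of modulus-based matrix splitting methods for vertical linear complementarity problems, *Appl. Math. Lett.*, **134** (2022), 108344.
9. J. Hu, Estimates of $\|B^{-1}C\|_\infty$ and their applications (Chinese), *Mathematica Numerica Sinica* (1982), 272–282.
10. F. Mezzadri, On the equivalence between some projected and modulus-based splitting methods for linear complementarity problems, *Calcolo*, **56** (2019). http://dx.doi.org/10.1007/s10092-019-0337-0
11. F. Mezzadri, A modulus-based formulation for the vertical linear complementarity problem, *Numer. Algor.*, **90** (2022), 1547–1568.
12. K. Oh, The formulation of the mixed lubrication problem as a generalized nonlinear complementarity problem, *J. Tribol.*, **108** (1986), 598–603.
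13. S. Robinson, Normal maps induced by linear transformations, *Math. Oper. Res.*, **17** (1992), 691–714.
14. J. Varah, A lower bound for the smallest singular value of a matrix, *Linear Algebra Appl.*, **11** (1975), 3–5.
15. Y. Wang, X. Mu, A class of matrix splitting-based fixed-point iteration method for the vertical nonlinear complementarity problem, arXiv:2501.07873, 2025.
16. S. Wu, W. Li, H. Wang, The perturbation bound of the extended vertical linear complementarity problem, arXiv:2210.01268, 2022.
17. S. Xie, Z. Yang, H. Xu, A modulus-based matrix splitting method for the vertical nonlinear complementarity problem, *J. Appl. Math. Comput.*, **69** (2023), 2987–3003.
18. D. Yu, H. Wei, C. Chen, D. Han, Scalable relaxation two-sweep modulus-based matrix splitting methods for vertical LCP, *J. Optim. Theory Appl.*, **203** (2024), 714–744.
19. L. Zhang, Two-step modulus-based matrix splitting iteration method for linear complementarity problems, *Numer. Algor.*, **57** (2011), 83–99.
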